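# The Censored Newsvendor and the Complexity of Optimal Information Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how hard it is to compute the optimal policy of a Bayesian newsvendor who sees sales but not lost sales. Demand is iid given an unknown parameter and the unit costs are fixed. The prior is supported on finitely many piecewise constant densities, which are part of the input. Without censoring, the optimal order is a fractile. With censoring, we show that computing an $\varepsilon$-optimal order is PSPACE-complete when the horizon and $1/\varepsilon$ are written in unary. It is EXPTIME-complete when they are written in binary, so in that case no polynomial time algorithm exists, unconditionally. Over a discounted infinite horizon, it is undecidable whether a given order is optimal. The last two results hold for a uniform prior on 18 densities. For a two point prior with a monotone likelihood ratio, the exactly optimal order is NP-hard to approximate within any constant factor. For general finite priors and a binary horizon, so is the minimal Bayes regret. The main proof shows that a sequence of stockouts can make the posterior distribution carry out an arbitrary computation.

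**Key words:** Inventory, censoring, Bayesian Markov decision processes, value of information, computational complexity, undecidability

A retailer who runs out of stock does not learn how much she could have sold. Each order therefore sets both her current cost and the quality of her future data. Ding and Puterman (1998) formulated this problem for general parametric demand. They proved, for two periods and a monotone likelihood ratio, that the optimal order is at least the myopic one, and they expressed the excess through a policy dependent shortage penalty. Evaluating that penalty requires backward induction over posterior distributions. They closed by asking for an efficient way to calculate the optimal order when demand is continuous.

The direction of the effect is now well understood. It appears in Harpaz, Lee and Winkler (1982), and it was established for longer horizons by Ding, Puterman and Bisi (2002), Lu, Song and Zhu (2005) and Bensoussan, Çakanyıldırım and Sethi (2009). Chen and Plambeck (2008) treated nonperishable goods. Computation has advanced less. Lariviere and Porteus (1999) and Bisi, Dada and Tokdar (2011) obtained tractable recursions for Weibull demand with a gamma prior. For other distributions, Chen (2010) gave bounds and heuristics. Besbes, Chaneton and Moallemi (2022) identified settings in which the myopic policy performs well, while Chuang and Kim (2023) showed that its loss can be arbitrarily large. The general problem is often called intractable, but we know of no proof.

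Lower bounds are known for richer models. Partially observed Markov decision processes are PSPACE-hard over a finite horizon (Papadimitriou and Tsitsiklis 1987) and undecidable over an infinite one (Madani, Hanks and Condon 2003). Raskin and Sankur (2014) and Bordais and Raskin (2026) studied the complexity of controlled Markov chains with a fixed hidden parameter. Halman et al. (2009) showed that inventory control with known nonstationary demand is #P-hard but has a fully polynomial approximation scheme. These models have a physical state that a reduction can program. The newsvendor has none. Her actions are totally ordered by informativeness, her cost is convex, and one distribution function determines both what she pays and what she learns.

This paper shows that these restrictions do not make the problem easy. Our main result is that *censoring alone makes the newsvendor problem computationally universal*. For general parametric families, the efficient method sought by Ding and Puterman does not exist. Under the exponential time hypothesis, discretizing the posterior is even optimal up to a constant in the exponent. These are worst case statements. They are consistent with the good long run behavior of simple learning rules (Huh and Rusmevichientong 2009), and they do not concern any single family such as the Poisson or the normal.

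Sections 1 and 2 give the model and the upper bounds. Section 3 proves the key result, using families without a monotone likelihood ratio. Section 4 treats monotone likelihood ratios and constant factor approximation of the regret. Section 5 contains examples and Section 6 lists open questions.

## 1 The Newsvendor Problem

### 1.1 The Bayesian Model

The unit ordering cost $c$, salvage value $h$ and shortage penalty $p$ are arbitrary rational constants with $h<c<p$, fixed throughout. The critical fractile is $k=(p-c)/(p-h)$.

A parameter $\theta$ is drawn once from a prior $\pi$ on a set $\Theta$ of $m$ points. Given $\theta$, demands are iid with density $f(\cdot|\theta)$ and distribution function $F(\cdot|\theta)$. The densities are histograms: an interval $[0,D]$, $D\ge1$, is cut into finitely many *cells*, and each density is constant on each cell. In each period the newsvendor orders $y\ge0$ and observes only the sales $\min(X,y)$, where $X$ is the demand. Stock is not carried over. Either the horizon $N$ is finite and the discount factor is $\beta=1$, or $N=\infty$ and $\beta\in(0,1)$ is a fixed rational.

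Given $\theta$, the expected one period cost has derivative $(p-h)(F(y|\theta)-k)$. Let $F(q_\theta|\theta)=k$ and define the *regret*

$$r_\theta(y)=\int_{q_\theta}^y\big(F(x|\theta)-k\big)\,dx. \tag{1}$$

This function is nonnegative, convex and 1-Lipschitz. The expected total cost of a policy is $p-h$ times its expected total regret, plus a constant computable in polynomial time. We therefore minimize regret.

The state is an unnormalized posterior $w\in\mathbb R_+^\Theta$. The *outcome* $o$ of an order $y$ is the cell containing $X$ if $X<y$, and a stockout otherwise. The position of $X$ within a cell carries no information. Let $P_o(y)$ be the vector of probabilities of $o$ under the different parameters. The optimality equations are $u_0=0$ and

$$u_N(w)=\min_{y}J(y),\qquad J(y)=w\cdot r(y)+\beta\sum_o u_{N-1}\big(w\circ P_o(y)\big), \tag{2}$$

where $\circ$ is the coordinatewise product. For $N=\infty$ this is a fixed point equation. Unless stated otherwise, $J$ refers to $w=\pi$.

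Orders above $D$ are useless. Hence $u_N$ is an infimum of linear functions with coefficients in $[0,ND]$, or in $[0,D/(1-\beta)]$ when $N=\infty$. It is homogeneous and Lipschitz, and the minimum in (2) is attained.

### 1.2 Two Computational Problems

An order $y$ is *$\varepsilon$-optimal* if $J(y)\le\min J+\varepsilon$. The input consists of the cells, their masses, the prior, a finite $N$ and a tolerance $\varepsilon\le1/2$, all rational. Its length is $L$. Fix any constant $\Gamma\ge1$.

i) *Valuation:* compute $u_N(\pi)$ to within $\varepsilon$.

ii) *Ordering:* compute a number within a factor $\Gamma$ of some $\varepsilon$-optimal first order.

We call such a problem complete for a complexity class if it can be solved with the resources of the class, and every language in the class can be decided in polynomial time with one call to it.

## 2 Optimal Policies

### 2.1 Observable Lost Sales

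When all demand is observed, the order does not affect later posteriors. It is then optimal to use the myopic order $y^{BN}$, the smallest minimizer of $w\cdot r(y)$. This is the smallest $k$-fractile of the predictive distribution, and it is computable exactly in polynomial time.

### 2.2 Unobservable Lost Sales

The first lemma is the known "stock more" result. We include the proof because we will refine it later.

**Lemma 1.** *In any state, if $y<y'$ then $J(y')-J(y)\le w\cdot r(y')-w\cdot r(y)$. In particular, $J(y)>J(y^{BN})$ for $y<y^{BN}$.*

*Proof.* After ordering $y'$, the newsvendor can compute the sales that $y$ would have produced and follow the optimal continuation for $y$. This imitation changes only the current regret. ∎

The upper bounds use a standard grid (compare Lovejoy 1991).

**Lemma 2.** *Valuation and Ordering can be solved in time $(mND/\varepsilon)^{O(m)}L^{O(1)}$. They can also be solved in space polynomial in $N$ and $L$.*

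*Proof.* Restrict orders to a grid on $[0,D]$ of mesh at most $\varepsilon/(4N)$. By imitation, rounding every order up costs at most $\varepsilon/4$. Evaluating (2) depth first over this grid gives the space bound.

For the time bound, also normalize each successor state and round its coordinates down to multiples of $\varepsilon/(8mN^2D)$. The value functions are $ND$-Lipschitz in the $\ell_1$ norm, so each stage adds an error of at most $\varepsilon/(8N)$. Backward induction over the rounded states gives the value to within $\varepsilon$, and its minimizer is $\varepsilon$-optimal. ∎

## 3 The Key Result

We proceed in three steps. We express hard problems as counter programs, run these programs on a noisy device, and construct a newsvendor problem that is equivalent to the device.

Two ideas are borrowed from the theory of probabilistic automata. Counters can be represented by exponents of probabilities (Freivalds 1981; Condon and Lipton 1989), and equality can be tested by a square (see Blondel and Canterini 2003). The work specific to inventory is to produce the counters from stockouts, to produce the tests from the cost (1), and to exclude all unintended orders.

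### 3.1 Counter Programs

A *counter program* has integer registers, initially zero, and finitely many lines. One line is initial and one is accepting. Each nonaccepting line is of one of two types.

* A *choice line* carries a finite, possibly empty, list of instructions. An instruction has a *guard*, which prescribes the values of some registers, an increment vector and a next line. The player may use any instruction whose guard holds.
* A *toss line* has two successor lines, one of which is selected by a fair coin.

The player wins on reaching the accepting line. Constants in a program are written in unary. A program is *$T$-winning* if some strategy wins within $T$ steps with probability at least $9/10$. It is *$T$-losing* if every strategy wins with probability at most $1/10$ and no play contains more than $T$ tosses.

A *game machine* is a Turing machine in which some transitions are chosen by a fully informed player and some by a fair coin. Equivalently, it is the verifier of a public coin interactive proof. It *recognizes* a language if the maximal acceptance probability is at least $9/10$ on members and at most $1/10$ on nonmembers. We use two published theorems.

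* Every language in PSPACE is recognized by a game machine in polynomial time (Shamir 1992).
* Every language in EXPTIME is recognized by a game machine in polynomial space and exponential time (Fortnow and Lund 1993).

**Lemma 3.** *The following can be constructed in polynomial time.*

i) *For a fixed language in PSPACE and an input $x$: a program that is $T$-winning if $x$ is a member and $T$-losing otherwise, with $T\le\mathrm{poly}(|x|)$.*

ii) *The same for a language in EXPTIME, with three registers and $T\le2^{\mathrm{poly}(|x|)}$.*

iii) *For a graph with at least $\nu$ vertices: a program with $\nu$ registers that is $\nu^2$-winning if the graph has a clique of size $\nu$, and $\nu^2$-losing otherwise.*

iv) *For a deterministic Turing machine: a program with three registers and no tosses whose accepting line is reachable if and only if the machine halts.*

*Proof.* i) We may assume that the game machine alternates choice bits and coin bits, and that a polynomial size circuit in these bits decides acceptance. Give each bit and each gate a register. Set the bits in order. Then evaluate each gate by a line with one guarded instruction for each value of its inputs.

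ii) and iv) We adapt the simulation of Minsky (1967). Store the two halves of the tape as integers $x,x'$ in a base $B$, with blank equal to zero. Keep a third register $x''$ at zero between operations.

* To push a digit onto $x$, repeat "subtract 1 from $x$ and add $B$ to $x''$". Leave the loop under the guard $x=0$, adding the digit to $x''$.
* To pop a digit, repeat "subtract $B$ from $x$ and add 1 to $x''$". Leave under one of the guards $x=0,\dots,x=B-1$, which identifies the digit.

In both cases a similar loop then moves $x''$ back to $x$. The tested register decreases in each loop, so there is exactly one opportunity to leave, and a player who misses it cannot win. Write the input by pushes and simulate the machine step by step. The program has the same tosses and the same maximal winning probability as the machine. If the machine uses space $S$, each of its steps takes $2^{O(S)}$ program steps.

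iii) The first $\nu$ lines write a vertex number into each register. For each pair of registers, a further line has one instruction for each ordered edge, guarded by its two endpoints. ∎

### 3.2 A Noisy Device

Take a program with lines $1,\dots,\ell^*$ and registers $z_2,\dots,z_d$. Add a register $z_1$, where $z_1=4\ell$ means that the current line is $\ell$. We list *moves* $j=1,\dots,K$. Move $j$ has a guard $G_j$, which is a set of pairs $(i,\zeta)$ requiring $z_i=\zeta$, an increment $v_j\in\mathbb Z^d$, and a prize $g_j$. Prizes are zero unless stated.

* *Start* has guard $z_1=0$ and jumps to the initial line. Its prize is $-1/2$ if $\beta=1$, and $0$ if $\beta<1$.
* Each instruction on line $\ell$ gives a move. We add $z_1=4\ell$ to its guard and the jump of $z_1$ to its increment.
* Each toss line $\ell$ gives a *wait* move with guard $z_1=4\ell$ and increment zero. It also gives two *read* moves, with guards $z_1=4\ell+1$ and $z_1=4\ell-1$, which jump to the two successors.
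* *Finish* requires the accepting line, sends $z_1$ to $4(\ell^*+1)$, and has prize $1$.

There is also an idle move $0$, with empty guard, $v_0=0$ and $g_0=0$.

Let $n$ be an integer that is at least $K$, $d$, $T$ (when there is one), and the absolute value of every constant in the moves. We also take $n$ larger than a constant depending only on $k$ and $\beta$. Constants in $O(\cdot)$ depend only on $k$ and $\beta$. Put

$$\alpha=n^{-2},\quad a=n^{-5},\quad \delta=n^{-6},\quad \omega=n^{-13},\quad \rho=1+n^{-21},\quad \kappa=n^{-62},$$

and take $N=n^7$ in the finite horizon case. We have not tried to economize on exponents.

The device starts at $z=0$. In each period the player *attempts* a move $j$, and exactly one of the following occurs.

| Event | Effect | Probability, $j=0$ | Probability, $j\ge1$ |
|---|---|---|---|
| nothing | none | $k-2\delta$ | $k-2\delta$ |
| heads, tails | $z_1\to z_1+1$, $z_1\to z_1-1$ | $0$ | $\alpha$ each |
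| termination | play stops | $\lambda_0=4\delta$ | $\lambda_j=4\delta+ja$ |
| execution | $z\to z+v_j$, prize $g_j$ | $s_0=1-k-2\delta$ | $s_j=s_0-2\alpha-ja$ |

Any move may be attempted at any time, but each attempt incurs the fine

$$\Phi_j(z)=3\sum_{(i,\zeta)\in G_j}\frac{\psi(z_i-\zeta)}{\psi(1)},\qquad \psi(x)=\rho^x+\rho^{-x}-2. \tag{3}$$

Call the attempt *legal* if its guard holds. The fine is zero for a legal attempt and at least 3 otherwise. The *score* is the discounted sum of prizes less fines. Let $S_j$ be the supremum of the expected score when the first attempt is $j$, and let $S=\max_jS_j$.

**Proposition 1.**

i) *If $\beta=1$ and the program is $T$-winning, then $S\ge3/10$ and $S_0\le S-\delta$.*

ii) *If $\beta=1$ and the program is $T$-losing, then $S=S_0=0$ and $S_j\le-\delta$ for $j\ge1$.*

iii) *Let $\beta<1$ and let the program have no tosses. If the accepting line is unreachable, then $S=S_0=0$. Otherwise $S>S_0\ge0$.*

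*Proof.* Idling forever scores zero, and an idle period leaves $z$ unchanged. Hence

$$0\le S_0\le\beta(1-4\delta)S. \tag{4}$$

[*Step 1: illegal attempts do not pay.*] Cut a path just before each illegal attempt. A piece that begins with such an attempt pays at least 3 in its first period and earns at most 1 from that attempt. It earns at most 1 afterwards, since only idling is legal after a legal finish. Each such piece therefore has negative score, and score at most $-1$ if $\beta=1$. A strategy can only improve by idling forever in place of its first illegal attempt.

[*Step 2: winning programs.*] Follow the winning strategy, repeating each attempt until it is executed, and waiting at toss lines until a coin falls. Idle forever if a coin falls at any other time, or if the play is not won within $T$ steps.

At most $T+2$ executions are needed. Each is preempted by a coin or by termination with probability at most $(2\alpha+\lambda_K)/s_K=O(n^{-2})$. Each of the at most $T$ waits ends in termination with probability at most $\lambda_K/(2\alpha)=O(n^{-2})$. The device outlasts the horizon with probability at most $(1-4\delta)^N\le e^{-4n}$. So finish is executed with probability at least $9/10-O(1/n)\ge4/5$. This gives $S\ge3/10$, and (4) completes i).

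[*Step 3: losing programs.*] Consider a legal strategy and condition on the history up to the execution of start. Assign a number to each subsequent position:

* at $z_1=4\ell$ with $1\le\ell\le\ell^*$, the program's maximal winning probability from line $\ell$ and the current registers;
* at $z_1=4\ell\pm1$ with $\ell$ a toss line, that of the corresponding successor;
* after finish, the number 1;
* in all other cases, including termination before finish, the number 0.

Call a coin that falls during a read attempt a *disturbance*, and set the number to 0 from the first disturbance on. The resulting process is a supermartingale that starts at no more than $1/10$.

Until the first disturbance the positions follow a play of the program, so there are at most $T$ tosses. Each is followed by a disturbance with probability at most $2\alpha/s_K$. Thus finish has conditional probability at most $1/10+O(1/n)\le1/5$, and the expected score is at most $-\frac3{10}\Pr(\text{start is executed})$.

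With Step 1, this gives $S=0$ and $S_j\le-\frac3{10}s_K$ for the start move. Every other move $j\ge1$ is illegal at $z=0$, so $S_j\le-1$. This proves ii).

For iii), a legal strategy can execute finish with positive probability exactly when the accepting line is reachable. Since start is free, Step 1 and (4) give the claim. ∎

### 3.3 The Demand Distributions

Extend each vector $z\in\mathbb Z^d$ to the indices $-d,\dots,d$ by $z_0=0$ and $z_{-i}=-z_i$. Let $e$ be the first unit vector, extended in this way. By (3), the expected score of one attempt has the form

$$s_jg_j-\Phi_j(z)=\sum_{i=-d}^d\gamma_{ji}\,\rho^{z_i}. \tag{5}$$

Here $\gamma_{0i}=0$. Since $\psi(1)=(\rho-1)^2/\rho$ and $d\le n$, we have $|\gamma_{ji}|=O(n^{43})$.

The parameter is $\theta=(\sigma,i)$, with a *sign* $\sigma\in\{+,-\}$ and an *index* $i\in\{-d,\dots,d\}$. The prior is uniform, and $m=4d+2$. The sign will determine the best order, so it is what the newsvendor wants to learn. The posterior of the index will store $z$.

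We will choose a *menu* of orders $4=y_0<y_1<\dots<y_K$. *Cluster $j$* is the interval $[y_j-5\omega,y_j]$, cut into five cells of width $\omega$. Every density puts mass $k-2\delta$ on $[0,1]$. The densities with sign $-$ put mass $3\delta$ on $[1,2]$. The clusters carry the following masses, from left to right.

| | cell 1 | cell 2 | cell 3 | cell 4 | cell 5 |
|---|---|---|---|---|---|
| $j=0$, sign $+$ | 0 | 0 | $2\delta$ | $2\delta$ | 0 |
| $j=0$, sign $-$ | 0 | 0 | 0 | 0 | $\delta$ |
| $j\ge1$, sign $+$ | $\alpha\rho^{e_i}1_{j=1}$ | $\alpha\rho^{-e_i}1_{j=1}$ | $\frac12b_{ji}+\tau_{ji}$ | $\frac12b_{ji}-\tau_{ji}$ | 0 |
| $j\ge1$, sign $-$ | $\alpha\rho^{e_i}1_{j=1}$ | $\alpha\rho^{-e_i}1_{j=1}$ | 0 | 0 | $b_{ji}$ |

All remaining mass is uniform on $[y_K,y_K+1]$. The value $F_{ji}=F(y_j|\sigma,i)$ does not depend on the sign. We define the $b_{ji}$ successively by requiring

$$1-F_{ji}=s_j\rho^{v_{ji}}, \tag{6}$$

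which already holds for $j=0$. Then $b_{j0}=a$ and $b_{ji}=a+O(n^{-20})$.

The cell $[1,2]$ and cells 3 to 5 of each cluster are *revealing*: a demand observed there identifies the sign. The fractiles are $q_{(-,i)}=5/3$ and $q_{(+,i)}=4-2\omega$, so no regret need be incurred after a revelation. Under either sign, the order $y_j$ produces a revelation with probability

$$\lambda_{ji}=4\delta+b_{1i}+\dots+b_{ji}.$$

Let $\bar r_i=\frac12(r_{(+,i)}+r_{(-,i)})$. Direct integration gives $\bar r_i(4)=\frac{13}{12}\delta+\frac74\delta\omega$ for every $i$. Put

$$V=\frac{\bar r_i(4)}{1-\beta+4\beta\delta}.$$

Then $\delta\le V\le1/2$, and $V\ge1/4$ if $\beta=1$.

The next proposition spaces the menu so that the cost of each larger order is offset by the value of its extra information. What is left over is a multiple of (5).

**Proposition 2.** *The $y_j$ and $\tau_{ji}$ can be chosen so that the clusters are disjoint, all masses are nonnegative, $D=y_K+1\le n$, and*

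$$\bar r_i(y_j)=V(1-\beta+\beta\lambda_{ji})-\kappa\gamma_{ji}\qquad\text{for all }i,j. \tag{7}$$

*If $\beta=1$, then $y_1\ge n/8$. The instance is computable in time polynomial in $\log n$ and the size of the program.*

*Proof.* For $j=0$, (7) is the definition of $V$. For $j\ge1$, the mass of each cell of cluster $j$ enters (1) multiplied by the distance from its midpoint to $y_j$. Hence, if the clusters are disjoint,

$$\bar r_i(y_j)-\bar r_i(y_{j-1})=(y_j-y_{j-1})(F_{j-1,i}-k)+\omega C_{ji}+\tfrac12\omega\tau_{ji}, \tag{8}$$

where $C_{ji}=\frac54b_{ji}+\frac\alpha2(9\rho^{e_i}+7\rho^{-e_i})1_{j=1}$. Define $y_j$ by

$$(y_j-y_{j-1})(F_{j-1,0}-k)+\omega C_{j0}=\beta Va. \tag{9}$$

We have $\beta Va\ge\beta n^{-11}$ and $\omega C_{j0}=O(n^{-15})$. The factor $F_{j-1,0}-k$ equals $2\delta$ for $j=1$ and lies in $[2\alpha,3\alpha]$ for $j\ge2$. Thus every spacing is at least $\beta n^{-9}/4>5\omega$. The first spacing is at most $n/4$ and the others are at most $n^{-3}$, so $D\le n$. If $\beta=1$, the first spacing is at least $n/8-1$.

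Now define $\tau_{ji}$ by setting the right side of (8) equal to $\beta Vb_{ji}-\kappa(\gamma_{ji}-\gamma_{j-1,i})$. Summing over $j$ gives (7). To bound $\tau_{ji}$, subtract (9). Each of $b_{ji}$, $F_{j-1,i}$ and $C_{ji}$ is within $O(n^{-20})$ of its value at $i=0$, the spacing is at most $n$, and $\kappa|\gamma_{ji}|=O(n^{-19})$. So $\omega\tau_{ji}=O(n^{-19})$, and $|\tau_{ji}|=O(n^{-6})<b_{ji}/2$.

All quantities are obtained from $n$ by rational operations with polynomially bounded exponents, which gives the time bound. ∎

The newsvendor is free to order off the menu, and such an order could corrupt the stored registers. We show that she never wants to. Call a state *balanced* if $w(+,i)=w(-,i)$ for all $i$. The prior is balanced, and menu orders preserve balance until a revelation occurs.

**Proposition 3.** *In a balanced state with at least two periods remaining, every order $y$ off the menu is strictly worse than a menu order. That order is $y_0$ if $y<y_0$, it is $y_j$ if $y$ is interior to cluster $j$, and otherwise it is the nearest menu order below $y$.*

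*Proof.* Normalize $w$ to total mass 1.

[*Step 1*] Suppose $y_j<y\le y_{j+1}-5\omega$, or $j=K$ and $y>y_K$. Given $X\ge y_j$, the sales under $y$ have a law that does not depend on $\theta$. So $y$ and $y_j$ give the same information. Every $r_\theta$ is strictly increasing beyond $y_0$, and hence $J(y)>J(y_j)$.

[*Step 2*] Suppose $y=y_j-x$ with $0<x<5\omega$. Every parameter gives a stockout at $y$ the probability $1-k+O(n^{-2})$. After such a stockout, the posterior probability $P_-$ of sign $-$ is therefore below $2/3$. The predictive distribution function at 3 is then

$$k+\delta P_--2\delta(1-P_-)<k.$$

By Lemma 1, the next optimal order exceeds 3. Under sign $-$ its regret is at least $\delta$.

Now order $y_j$ and imitate the optimal continuation for $y$, with one exception. If demand falls in the part of cell 5 above $y$, the sign is $-$, and we order $5/3$ from then on. Under sign $-$, cell 5 has mass at least $\delta$. The exception therefore has probability at least

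$$\tfrac12\delta\min(x/\omega,1)\ge\frac{\delta x}{10\omega},$$

and it saves at least $\delta$ in the next period. The current regret rises by at most $x$. Thus

$$J(y_j)-J(y)\le x-\frac{\beta\delta^2x}{10\omega}=x\Big(1-\frac{\beta n}{10}\Big)<0.$$

[*Step 3*] In a balanced state the predictive distribution function equals $k-\delta/2$ at $4-5\omega$ and $k+2\delta$ at 4. So $y^{BN}$ is interior to cluster 0. For $y\le4-5\omega$, Lemma 1 and Step 2 give $J(y)>J(y^{BN})>J(y_0)$. ∎

**Proposition 4.** *For $j=0,\dots,K$,*

$$J(y_j)=V-\frac{\kappa}{2d+1}S_j. \tag{10}$$

*This holds exactly if $\beta<1$, and with error at most $e^{-n}$ if $\beta=1$.*

*Proof.* Consider a policy that uses the menu until a revelation and incurs no regret afterwards. Identify the order $y_j$ with an attempt of move $j$. Identify the outcomes as follows:

* demand in $[0,1]$ is "nothing";
* demand observed in cell 1 or 2 of cluster 1 is heads or tails;
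* a revelation is termination;
* a stockout is execution.

This matches such policies with strategies for the device. Let $j_t$ be the move and $z(t)$ the register vector at the start of period $t$. Let $U_t$ be the event that the first $t$ periods contain no revelation.

By (6) and the table of masses, a nonrevealing outcome that changes $z$ by $\Delta$ has probability under $(\sigma,i)$ equal to its device probability times $\rho^{\Delta_i}$. Consequently, a nonrevealing history that leads to $z$ has probability equal to its device probability times $\rho^{z_i}$. Writing $E$ for expectation under the prior and $E^*$ for the device, (5) gives

$$E\big[1_{U_{t-1}}\gamma_{j_ti}\big]=\frac1{2d+1}\,E^*\big[1_{U_{t-1}}\big(s_{j_t}g_{j_t}-\Phi_{j_t}(z(t))\big)\big].$$

Also,

$$E\big[1_{U_{t-1}}(1-\beta+\beta\lambda_{j_ti})\big]=\Pr(U_{t-1})-\beta\Pr(U_t).$$

By balance, the expected regret in period $t$ is $E[1_{U_{t-1}}\bar r_i(y_{j_t})]$. Substitute (7), multiply by $\beta^{t-1}$ and sum. The total regret is

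$$V\big(1-\beta^N\Pr(U_N)\big)-\frac\kappa{2d+1}\,E^*[\text{score}].$$

If $\beta<1$, the sums converge absolutely and the term with $\beta^N$ vanishes. By Proposition 3, an optimal continuation after $y_j$ is of the form considered, so (10) follows.

If $\beta=1$, the same is true except in the last period. Using $y_0$ in that period adds at most $2\delta\Pr(U_{N-1})$. Since $\Pr(U_N)\le\Pr(U_{N-1})\le(1-4\delta)^{N-1}\le e^{-3n}$, the total error is at most $e^{-n}$. ∎

### 3.4 The Complexity of the Optimal Policy

**Theorem A.** *Fix rational costs $h<c<p$ and a constant $\Gamma\ge1$. For the newsvendor with unobservable lost sales and a prior on finitely many histograms, the following hold. The lower bounds need only uniform priors.*

i) *If $N$ and $1/\varepsilon$ are written in unary, Valuation and Ordering are PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, the optimal cost has no fully polynomial approximation scheme, even for unary $N$.*

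ii) *If $N$ and $1/\varepsilon$ are written in binary, both problems are EXPTIME-complete, even for $m=18$. Neither has a polynomial time algorithm.*

iii) *Under the exponential time hypothesis, neither problem can be solved in time $\varphi(m)(LND/\varepsilon)^{o(m)}$ for any computable $\varphi$.*

iv) *Let $N=\infty$ and fix any rational $\beta\in(0,1)$. Even for $m=18$, it is undecidable whether $y=4$ is an optimal first order, and whether the optimal cost is below a given rational number.*

*Proof.* Lemma 2 gives the upper bounds.

Take a program that is either $T$-winning or $T$-losing. Build the finite horizon instance with $n\ge50\Gamma^2$, and let $\varepsilon=n^{-71}$. By Proposition 3:

* $J(y)\ge J(y_0)$ for $y\le y_1-5\omega$;
* every larger $y$ has $J(y)\ge J(y_j)$ for some $j\ge1$.

Note also that $\kappa\delta/(2d+1)-2e^{-n}\ge n^{-70}$.

If the program is winning, Propositions 1 and 4 give

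$$\min J\le V-n^{-70},\qquad J(y_0)\ge\min J+n^{-70}.$$

Every $\varepsilon$-optimal order then exceeds $y_1-5\omega\ge n/9$.

If the program is losing, they give

$$\min J=J(y_0)\ge V-e^{-n},\qquad J(y_j)\ge\min J+n^{-70}\quad(j\ge1).$$

Between clusters 0 and 1 we have $J(y)=J(y_0)+2\delta(y-4)$. Every $\varepsilon$-optimal order is therefore at most 5.

Since $n/(9\Gamma)>5\Gamma$, an answer to Ordering tells the two cases apart. So does an answer to Valuation.

For i), use Lemma 3 i). Then $n$, $N$, $D$ and $1/\varepsilon$ are polynomially bounded. The optimal cost is at most a constant times $ND\le n^8$ in absolute value, so a relative error of $n^{-80}$ also separates the cases for large $n$.

For ii), use Lemma 3 ii). Then $d=4$, $m=18$, and $\log n$ is polynomially bounded. The last claim follows because $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem.

For iii), use Lemma 3 iii). Then $m=4\nu+6$, and $L$, $N$, $D$ and $1/\varepsilon$ are bounded by a fixed polynomial in the size of the graph. Under the exponential time hypothesis, no algorithm detects a $\nu$-clique in a graph $G$ in time $\varphi(\nu)|G|^{o(\nu)}$ with $\varphi$ computable (Chen, Huang, Kanj and Xia 2006).

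For iv), use Lemma 3 iv) and the discounted instance. If the machine does not halt, Propositions 1, 3 and 4 give $J(4)=\min J=V$. If it halts, they give $\min J<J(4)\le V$. ∎

In all these instances the myopic order lies between 3 and 4. What is hard in parts i) to iii) is to tell whether the newsvendor should stock about the myopic quantity or an arbitrarily large multiple of it.

## 4 The Effect of Monotonicity and of Coarse Approximation

Theorem A leaves two possible escapes. Its families lack the monotone likelihood ratio assumed by Ding and Puterman, and its cost differences are a small fraction of the regret. We show that hardness, in a weaker form, survives the removal of either feature.

### 4.1 Monotone Likelihood Ratios

**Theorem B.** *Fix rational costs $h<c<p$ and an integer $D\ge4$. Consider instances with unary $N$ and two histograms on $[0,D]$ that are ordered by likelihood ratio and have $y^{BN}\in[1/2,1]$. It is NP-hard to distinguish instances in which every optimal first order is below 2 from instances in which every optimal first order exceeds $D-1$. Hence the exactly optimal order is NP-hard to approximate within any constant factor.*

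*Proof.* We reduce from exact cover by 3-sets, using the familiar encoding by primes (see Garey and Johnson 1979). We are given $3\nu$ elements and $K$ triples, and ask whether $\nu$ of the triples partition the elements. Notation in this proof is local.

[*Step 1: the instance.*] Assign to the elements distinct primes exceeding $1/k$ and $1/(1-k)$, and let $P$ be their product. Let $\ell_j$ be the reciprocal of the product of the primes in triple $j$. Number the triples so that $\ell_1\le\dots\le\ell_K$, and let $\bar\ell$ be the mean of the $\ell_j$. Put

$$N=\nu+2,\quad \eta=\frac{1-\bar\ell}{P-\bar\ell},\quad \gamma=\frac1{8NP^N},\quad \chi=\eta\Big(\frac{1-\eta}K\Big)^{\nu},\quad \xi=\frac{\chi\gamma}8 .$$

For a width $\omega$ chosen below, place $K$ *low* cells in $[1-\omega,1]$ and two *high* cells in $[D-\omega,D]$. Under $\theta=0$, each low cell has mass $(1-\eta)/K$ and each high cell has mass $\eta/2$. Under $\theta=1$, multiply these masses, from left to right, by

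$$\ell_1,\ \dots,\ \ell_K,\ P(1-\gamma),\ P(1+\gamma).$$

The new masses sum to $(1-\eta)\bar\ell+\eta P=1$, and the likelihood ratio is nondecreasing.

Since $\eta\le1/P$, both $A=1-\eta-k$ and $B=k-(1-\eta)\bar\ell$ are positive. Choose the prior $(\pi_0,\pi_1)$ so that $\pi_1B=(1-\xi)\pi_0A$, and let $\omega=\pi_0A\xi/(10N)$. Then $y^{BN}\in(1-\omega,1)$. All numbers have polynomially many digits.

[*Step 2: a linear approximation.*] Raising an order below 1 to 1 costs at most $\omega$, by Lemma 1. On $[1,D]$, the regrets are within $2\omega$ of

$$\tilde r_0(y)=A(y-1),\qquad \tilde r_1(y)=B(D-y).$$

Let $\tilde J$ be the objective with these regrets and with all orders in $[1,D]$. Then $|J-\tilde J|\le3N\omega$ on $[1,D]$.

In the approximate problem, the current regret is minimized at 1 if $\Lambda=w_1B/(w_0A)<1$, and at $D$ if $\Lambda>1$. A low demand is always observed. A high demand multiplies $\Lambda$ by a number in $[P(1-\gamma),P(1+\gamma)]$, whether it is censored or not.

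Let $\hat\Lambda_t$ be the product, over the first $t-1$ demands, of $\ell_j$ for low cell $j$ and $P$ for a high demand. Then $\Lambda_t/\hat\Lambda_t\in[1-N\gamma,1+2N\gamma]$. If $\hat\Lambda_t\ne1$, then $|\hat\Lambda_t-1|\ge P^{-N}$, so $\Lambda_t$ and $\hat\Lambda_t$ lie on the same side of 1. In such a period, ordering according to $\hat\Lambda_t$ minimizes the current regret even given all uncensored past demands.

For $2\le t\le N$, unique factorization shows that $\hat\Lambda_t=1$ requires some number $b\ge1$ of high demands and $b\nu$ low demands whose triples cover each element $b$ times. The horizon forces $b=1$ and $t=N$. So this can occur only if an exact cover exists.

[*Step 3: no exact cover.*] From period 2 on, ordering according to $\hat\Lambda_t$ attains the uncensored optimum, whatever the first order was. Thus $\tilde J$ is affine with slope $\pi_0A-\pi_1B=\pi_0A\xi=10N\omega$. Every $y\ge2$ has $J(y)>J(1)$.

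[*Step 4: an exact cover exists.*] Compare a first order $y\in[1,D-\omega]$ with the first order $D$. If the first demand is low, both lead to the same state. If it is high, ordering according to $\hat\Lambda_t$ is optimal, except in period $N$ on the event that the $\nu$ intervening demands form an exact cover. Under $\theta=0$ this event, including the first high demand, has probability $\chi'\ge\chi$. On it, the intervening orders do not affect what is observed.

After $y$, the first observation has likelihood ratio exactly $P$. The least last period regret on the event is then $(D-1)\pi_0A\chi'(1-\xi)$.

After $D$, the newsvendor knows which high cell occurred. Ordering 1 after the left cell and $D$ after the right cell gives at most $(D-1)\pi_0A\chi'(1-\gamma/2)$.

In the first period, $D$ costs at most $(D-1)\pi_0A\xi$ more than $y$. Hence

$$\tilde J(y)-\tilde J(D)\ge(D-1)\pi_0A\big[\chi(\gamma/2-\xi)-\xi\big]\ge2\pi_0A\xi=20N\omega .$$

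This exceeds the approximation errors, so every optimal first order exceeds $D-\omega$. ∎

The cost differences here are exponentially small. By Lemma 2 this cannot be improved to an inverse polynomial difference for fixed $m$ and unary $N$, unless $\mathrm P=\mathrm{NP}$.

The proof also explains why the policy dependent penalty of Ding and Puterman is hard to use. A finer observation is valuable when it can change some later decision. Finding out whether it can is already a combinatorial search over future sales histories.

### 4.2 Approximating the Regret

**Theorem C.** *Fix rational costs $h<c<p$. For priors on finitely many histograms and $N$ written in binary, it is NP-hard to approximate the minimal regret $u_N(\pi)$ within any constant factor.*

*Proof.* Let sets $E_1,\dots,E_K$ cover a finite set of elements, and let $\nu$ be the size of a smallest subcover. Approximating $\nu$ within any constant factor is NP-hard (Bellare, Goldwasser, Lund and Russell 1993).

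[*Step 1: the instance.*] The $m$ parameters are a *null* parameter $0$, one parameter for each element $x$, and one *key* for each set $j$. The null has prior mass $1/2$, and the others share the rest equally. Let $Q$ be the larger of $m^{10}$ and a sufficiently large integer depending on $k$. Put $\mu_j=Q^{3(j-K-1)}$ for $j=0,\dots,K$, and $N=1/\mu_0$.

Under every parameter, $[0,1]$ has mass $k-\mu_0$, $[3,4]$ has mass $\mu_0$, and $[4j,4j+1]$ has mass $\mu_j$ for $j\ge1$. There are also disjoint *private* cells, each with positive mass under one parameter only:

* each element has a cell of mass $2\mu_0$ inside $[1,2]$;
* key $j$ has the cell $[4j+2,4j+2+1/Q]$, of mass $Q\mu_j$;
* each element of $E_j$ has a cell of mass $Q\mu_j$ inside $[4j+3,4j+3+1/Q]$.

The remaining mass is uniform on $[4K+4,4K+5]$. Orders above $4K+4$ cost more and reveal nothing more, so we ignore them. The theorem follows from the bounds

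$$\frac{1-k}{32}\,\nu\,\frac{\ln Q}Q\ \le\ u_N(\pi)\ \le\ 40\,\nu\,\frac{\ln Q}Q. \tag{11}$$

[*Step 2: the upper bound.*] For each $j$ in a smallest cover, order $4j+2+1/Q$ for $n_j=\lceil2\ln Q/(Q\mu_j)\rceil$ periods, and then $4j+3+1/Q$ for $n_j$ periods. Afterwards order 4. If a private cell is ever observed, switch to $q_\theta$.

Below $4j$ we have $F(\cdot|\theta)-k\le4\mu_j/Q^2$. By (1), both orders for set $j$ therefore have regret at most $6\mu_j$. The one exception is the second order under key $j$, which has regret at most $7Q\mu_j$. That key survives the first stage undetected with probability at most $Q^{-2}$. So set $j$ contributes at most $13\mu_jn_j\le39\ln Q/Q$.

The order 4 has zero regret under the null and the keys, and regret at most $6\mu_0$ under an element. An element reaches this stage undetected with probability at most $Q^{-2}$. The last stage thus contributes at most $6Q^{-2}$.

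[*Step 3: reduction to a fixed sequence.*] Let $s=(1-k)/2$, which is a lower bound on the stockout probability under the null. Let $\lambda_\theta(y)$ be the private mass of $\theta$ below $y$. For orders $Y_1,\dots,Y_N$, put $H_\theta=\sum_t\lambda_\theta(Y_t)$.

Along a history generated by the null, only stockouts change the likelihood ratio of $\theta$ to the null. A stockout at $y$ multiplies it by at least $1-\lambda_\theta(y)/s\ge e^{-2\lambda_\theta(y)/s}$. The regret of any policy is therefore at least the expectation, under the null, of

$$Z=\sum_\theta\pi(\theta)\,e^{-2H_\theta/s}\sum_tr_\theta(Y_t).$$

It suffices to prove the lower bound in (11) for $Z$ and every sequence of orders. We may assume $Z\le K\ln Q/Q$, so that $4mKZ\le Q^{-1/2}$.

[*Step 4: extracting a cover.*] Let $t_j$ count the orders in $(4j+2,4j+6]$, and let $t_j'$ count those in $(4j+3,4j+6]$. The null regret is at least $\mu_j$ above $4j+2$, so

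$$\sum_j\mu_jt_j\le2Z. \tag{12}$$

In particular, $Q\mu_j\sum_{l>j}t_l\le2Z/Q^2\le1/K$. For key $j$ and element $x$, it follows that

$$H_j\le1+Q\mu_jt_j,\qquad H_x\le3+\sum_{j:\,x\in E_j}Q\mu_jt_j' .$$

On $[2,3]$, the functions $r_0$ and $r_x$ have slopes $-\mu_0$ and $\mu_0$. Hence $r_0+r_x\ge\mu_0$ everywhere, and $Z\ge e^{-2H_x/s}/(2m)$. This forces $H_x\ge\frac s4\ln Q\ge4$. So each element lies in a set $j$ with $Q\mu_jt_j'\ge1/K$. Call such a set *used*. The used sets form a cover.

Above $4j+3$, the regret under key $j$ is at least $Q\mu_j/2$. For a used set this gives $Z\ge e^{-2H_j/s}/(4mK)$. Therefore $H_j\ge\frac s4\ln Q$, and $Q\mu_jt_j\ge\frac s8\ln Q$. Summing in (12) over at least $\nu$ used sets yields $Z\ge\frac s{16}\nu\ln Q/Q$, as required. ∎

## 5 Examples

Two small examples illustrate the mechanisms. Their numbers are chosen for legibility.

**Example 1.** Take one register $z$ and $\rho=2$. The posterior weights of the indices $-1,0,1$ are proportional to $2^{-z},1,2^z$. An order whose stockout probabilities under these indices are in the ratio $1:2:4$ adds one to $z$ whenever it sells out. The fine (3) for the guard $z=1$ is

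$$12\cdot2^{-z}-12+3\cdot2^z.$$

It equals $3,\,0,\,3,\,13.5$ at $z=0,1,2,3$. It is linear in the posterior weights, as an expected cost must be, yet it singles out one value of the register.

**Example 2.** Consider the approximate problem in the proof of Theorem B, with $k=1/2$, one low cell and two high cells.

*Demand:* the masses are $(3/4,1/8,1/8)$ under $\theta=0$ and $(1/4,1/4,1/2)$ under $\theta=1$. The likelihood ratios are $1/3$, $2$ and $4$, and $A=B=1/4$.

*Prior:* $\pi_1/\pi_0=1-\xi$, with $0<\xi<1/4$.

The myopic order is 1, and it is optimal for $N=2$. For $N=3$, a high demand followed by a low one returns the posterior to near indifference. Knowing which high cell occurred then decides the last order. The advantage of the first order $D$ over the first order 1 is

$$(D-1)\frac{\pi_0}4\Big[\frac3{16}\Big(\frac16-\frac{2\xi}3\Big)-\xi\Big]=(D-1)\,\pi_0\,\frac{1-36\xi}{128}.$$

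For $\xi<1/36$, one extra period moves the optimal order from 1 to about $D$, however large $D$ is. The objective rises across the gap between the cells and then drops, so it is not convex.

## 6 Conclusion

For priors on finitely many histograms, hiding lost sales turns a fractile calculation into a problem that is PSPACE-complete, EXPTIME-complete or undecidable, depending on how the horizon and accuracy are specified. No carryover, lead time, fixed cost or change in demand is needed. Efficient methods must therefore use special features of the demand family, such as the scaling property of the Weibull, or accept weaker guarantees.

The following questions remain open.

i) Is there a fully polynomial approximation scheme under a monotone likelihood ratio when $m$ is unbounded? Theorem B rules out only exact computation, unless $\mathrm P=\mathrm{NP}$.

ii) What is the complexity for a fixed classical family, such as Poisson demand with a gamma prior?

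iii) Does Theorem C hold when the horizon is written in unary?

iv) What is the smallest $m$ for which the discounted problem is undecidable?
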